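# What the Finite Sample Test for the Łojasiewicz Gradient Inequality Converges To

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang, Hayou and Li estimate the Łojasiewicz exponent of a training run by regressing the log gradient norm on the log loss gap. We find the limit of this estimate for losses definable in an o-minimal structure, apart from two degenerate cases. The main step concerns stable gradient descent, bounded or unbounded, with arbitrary errors of vanishing relative size. Along every such run, either the Polyak–Łojasiewicz (PL) inequality holds, or a Łojasiewicz-type inequality is asymptotically an equality. We deduce that the test is consistent when the limiting loss is known. When the final loss is used instead, the test converges to an explicit function of the true exponent $\theta$. This function stays below $0.59$ and equals $1/2$ at both $\theta=1/2$ and $\theta=1$. At $\theta=1$, limits are taken along horizons of logarithmic density one. In particular, the test reports the PL exponent for shuffled SGD on smooth homogeneous classifiers, where no exponent below $1$ is valid.

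## 1 Introduction

The Łojasiewicz gradient inequality (LGI) bounds the gradient norm from below by a power $\theta$ of the loss gap. Liu et al. (2022) require it only along the training path. They call this condition the Uniform-LGI and derive from it convergence rates, distance estimates and generalization bounds. To find $\theta$, they introduce a *finite sample test*, which fits a line to a log–log plot of the run. This raises a question: *as the run gets longer, what does the fitted slope converge to?*

There are two difficulties. First, the LGI is an inequality, whereas regression fits an equality. Nothing in the LGI says that the plotted points lie near a line. Second, the limiting loss is usually unknown, and the ResNet experiments of Liu et al. replace it by the smallest observed loss. The error in this replacement tends to zero, but under power-law convergence it is comparable to most of the gaps being measured.

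**Contributions.**

- We show that every stable gradient descent run on a definable loss either satisfies the PL inequality or follows a one-dimensional law relating its loss, gradient norm and position (Theorems 2.3 and 2.4). The run may escape to infinity, and its steps may be inexact.
- We compute the limit of both versions of the test (Theorem 2.5). The version that uses the final loss is inconsistent for every finite exponent above $1/2$. We also give a consistent estimator that uses no loss values.
- We apply these results to analytic losses, where the gradient flow estimates of Liu et al. become asymptotic equalities for gradient descent (Theorem 3.1), and to classification with shuffled SGD (Theorem 3.2).

## 2 Main Results

Section 2.1 fixes the setting, Section 2.2 describes the test, and Section 2.3 states the theorems.

### 2.1 Setup and Notations

Fix an o-minimal expansion of the real field, and let *definable* refer to it. Semialgebraic functions, restricted analytic functions and the exponential are all definable in one such structure (van den Dries & Miller, 1996). Let $U\subseteq\mathbb R^d$ be open and definable, and let $\mathcal L:U\to[0,\infty)$ be definable and $C^1$.

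**Definition 2.1 (Run).** A *run* is a sequence $w_k\in U$ with $g_k:=\|\nabla\mathcal L(w_k)\|>0$ such that, for some $\eta,\beta>0$ with $\eta\beta<2$:

1. $w_{k+1}=w_k-\eta\nabla\mathcal L(w_k)+o(g_k)$;
2. for all large $k$, the closed ball $B_k$ with center $w_k$ and radius $2\eta g_k$ lies in $U$, and $\nabla\mathcal L$ is $\beta$-Lipschitz on $B_k$.

Put $\kappa=1-\eta\beta/2$. By the descent lemma, for all large $k$,
$$w_{k+1}\in B_k,\qquad \mathcal L(w_k)-\mathcal L(w_{k+1})\ge \tfrac12\kappa\eta g_k^2. \tag{1}$$
We drop finitely many iterates so that (1) and condition 2 hold for all $k\ge0$.

**Notations.** Let $\mathcal L_\infty=\lim\mathcal L(w_k)$, $s(w)=\mathcal L(w)-\mathcal L_\infty$ and $s_k=s(w_k)>0$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. A set $\mathcal K\subseteq\mathbb N$ has *logarithmic density one* if $\sum_{K\in\mathcal K,\,K\le M}1/K\sim\log M$.

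**Example 1.** A run can spiral forever. Take $\mathcal L(w)=\|w\|^4$ near the origin of $\mathbb R^2$, and follow the $k$-th gradient step by a rotation through the angle $1/(k\log k)$. Since $g_k\asymp\|w_k\|/k$, the rotation is an $o(g_k)$ error. The total angle is infinite.

### 2.2 Investigation on the Finite Sample Test

On a run, the Uniform-LGI reads $g_k\ge c\,s_k^\theta$ for all $k$.

**Definition 2.2 (Path exponent).** The *path exponent* of a run is $\theta_*=\limsup_k\log g_k/\log s_k$.

The inequality holds for some $c>0$ if $\theta>\theta_*$, and for no $c>0$ if $\theta<\theta_*$.

Write $\operatorname{slope}_K(y\mid x)$ for the least squares slope, with intercept, of the points $(x_k,y_k)$, $0\le k<K$. Algorithm 1 of Liu et al. returns
$$\hat\theta_K=\operatorname{slope}_K(\log g_k\mid\log s_k)$$
when it is given $\mathcal L_\infty$. When it is given the final loss $\mathcal L(w_K)$, it returns
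$$\tilde\theta_K=\operatorname{slope}_K\big(\log g_k\mid\log(s_k-s_K)\big),\qquad \tilde c_K=\min_{k<K}\frac{g_k}{(s_k-s_K)^{\tilde\theta_K}}.$$
We also consider an estimator based on gradient norms alone:
$$\check\theta_K=\frac{m_K}{2m_K-1},\qquad m_K=-\operatorname{slope}_K\big(\log g_k\mid\log(k+1)\big).$$

**Example 2.** Take the artificial data $s_k=g_k=1/k$ for $1\le k\le K$, whose exponent is $1$. Under $k\mapsto K-k$, the centered regressor $\log((K-k)/k)$ changes sign, while $\log g_k-\frac12\log((K-k)/k)$ is unchanged. Hence the final-loss slope is exactly $1/2$ for every $K\ge3$.

### 2.3 Optimization and Estimation Results

The first theorem describes the path.

**Theorem 2.3 (Optimization path).** Every run either converges to a point $w_\infty$ or satisfies $\|w_k\|\to\infty$. Put $r_k=\|w_k-w_\infty\|$ in the first case and $r_k=\|w_k\|$ in the second. Exactly one of the following holds.

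**(i)** The run converges, $g_k^2\asymp s_k$, and $\theta_*=1/2$.

**(ii)** There is a definable, strictly monotone function $\varphi$ near $0^+$ such that $q:=1/|\varphi'|$ satisfies $q(t)=o(\sqrt t)$ and
$$r_k\sim\varphi(s_k),\qquad \liminf_{k\to\infty}\frac{g_k}{q(s_k)}=1,\qquad \theta_*=\lim_{t\to0^+}\frac{tq'(t)}{q(t)}\in[1/2,\infty].$$

The run converges if $\theta_*<1$ and diverges if $\theta_*>1$. Once $\mathcal L_\infty$ and the limit point (or infinity) are fixed, only finitely many functions $\varphi$ occur, up to $\sim$.

The proof is in Appendix A. In case (ii), extend $q$ to a positive nondecreasing $C^1$ function on $(0,s_0]$, and put
$$A_k=\frac{g_k}{q(s_k)},\qquad \tau(t)=1+\int_t^{s_0}\frac{du}{q(u)^2}.$$
Up to a constant, $\tau(t)$ is the time gradient flow would need to reach the gap $t$ if the inequality $\|\nabla\mathcal L\|\ge q(s)$ were an equality.

**Theorem 2.4 (Loss curve).** Consider case (ii). If $\theta_*=1$, assume also that for some $N$ and all large $k$,
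$$s_k\ge\exp\big(-\max(r_k,1/r_k)^N\big). \tag{2}$$
Then there is a set $\mathcal K$ of logarithmic density one such that, as $K\to\infty$ in $\mathcal K$,
$$\max_{k\le K}|\tau(s_k)-\eta k|=o(K),\qquad \frac1K\sum_{k<K}(A_k-1)^2\to0. \tag{3}$$
One can take $\mathcal K=\mathbb N$ if $\theta_*\ne1$ or if $A_k\to1$. Moreover, $\log s_k/\log k\to-1/(2\theta_*-1)\in[-\infty,0]$ along all integers.

The proof is in Appendix B. To state the limit of the test, let $Z(a)=\sum_{j\ge0}(j+a)^{-2}$ be the trigamma function. Define $\Theta(1/2)=1/2$ and
$$\Theta(\theta)=\theta\,\frac{Z(2\theta-1)}{Z(2\theta-1)+\pi^2/6}\qquad(\theta>1/2).$$

**Theorem 2.5 (Limit of the test).** Consider a run with $\theta_*<\infty$, and assume (2) if $\theta_*=1$. Let $\mathcal K=\mathbb N$ in case (i), and let $\mathcal K$ be as in Theorem 2.4 in case (ii). As $K\to\infty$ in $\mathcal K$,
$$\hat\theta_K\to\theta_*,\qquad \check\theta_K\to\theta_*,\qquad \tilde\theta_K\to\Theta(\theta_*).$$
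If $\theta_*>1/2$, then $\tilde c_K\to0$. The function $\Theta$ satisfies
$$\Theta(\theta)\le\frac1{2-3/\pi^2}<0.59,$$
and $\Theta(\theta)=1/2$ exactly when $\theta\in\{1/2,1\}$.

The proof is in Appendix C. Some values follow.

| $\theta_*$ | $1/2$ | $2/3$ | $3/4$ | $1$ | $3/2$ |
|---|---|---|---|---|---|
| Loss gap, up to $k^{o(1)}$ | superpolynomial decay | $k^{-3}$ | $k^{-2}$ | $k^{-1}$ | $k^{-1/2}$ |
| $\lim\tilde\theta_K$ | $1/2$ | $0.573\ldots$ | $9/16$ | $1/2$ | $0.422\ldots$ |

**Remark 2.6.** Since $\Theta$ is not injective, no recalibration of the limiting slope recovers $\theta_*$. Theorem 2.5 leaves out two degenerate cases. One is $\theta_*=\infty$, where the gap decays more slowly than every power of $k$. The other is $\theta_*=1$ with a loss so flat that (2) fails.

## 3 Applications

### 3.1 Semialgebraic and Analytic Losses

This class includes the squared loss of deep linear networks. For bounded runs, it also includes the squared loss of networks with analytic activations.

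**Theorem 3.1.** Suppose that $\mathcal L$ is semialgebraic, or that $\mathcal L$ is analytic on $\mathbb R^d$ and the run is bounded. Then either $g_k^2\asymp s_k$, or the following hold:

1. $\theta_*$ is rational, $\theta_*>1/2$ and $\theta_*\ne1$.
2. $c_*:=\liminf_k g_k/s_k^{\theta_*}$ is positive and finite.
3. The loss gap and the distance satisfy
$$s_k\sim\big(c_*^2(2\theta_*-1)\eta k\big)^{-1/(2\theta_*-1)},\qquad r_k\sim\frac{s_k^{1-\theta_*}}{c_*|1-\theta_*|}.$$

In both cases, the limits in Theorem 2.5 hold along all integers.

The proof is in Appendix D.1.

**Comparison.** For $\theta_*<1$, these are the leading terms of the gradient flow upper bounds in Liu et al. (2022, Theorem 2.2), at time $\eta k$. With the best tail constants, those bounds are therefore asymptotically attained by every convergent sublinear run. The factor $1-\eta\beta/2$ in their discrete-time bounds disappears. Their example $\mathcal L=(w_1w_2)^2$, started at a small point with $w_1=w_2\neq0$, has $\theta_*=3/4$, and the final-loss test converges to $9/16$.

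### 3.2 Classification with Shuffled SGD

Let $f(\cdot,x)$ be definable and positively homogeneous of degree $H\ge1$, with locally Lipschitz gradient on $\mathbb R^d\setminus\{0\}$. Examples are linear models and bias-free networks with linear or squared ReLU activations. For labels $y_i\in\{\pm1\}$, put
$$\mathcal L(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(w,x_i)}\big).$$
Each epoch splits the data arbitrarily into $b$ batches of equal size and takes one step on each batch, with a fixed learning rate $\eta/b$. Let $w_k$ be the parameter after $k$ epochs.

**Theorem 3.2.** For every $\eta>0$ there is $\varepsilon_0>0$, depending also on the model and the data, with the following property. Suppose that some epoch ends at a point with
$$\mathcal L(w)\le\min\{\varepsilon_0,\exp(-\|w\|^{H/2})\}. \tag{4}$$
Then the subsequent $w_k$ form a run with $\mathcal L_\infty=0$ and $\theta_*=1$, so the Uniform-LGI fails for every $\theta<1$. Nevertheless, along a set of horizons of logarithmic density one,
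$$\tilde\theta_K\to1/2,\qquad\text{while}\qquad \hat\theta_K\to1,\quad\check\theta_K\to1.$$
If $f$ is linear in $w$, these limits hold along all integers.

The proof is in Appendix D.2. Condition (4) holds at every large multiple of a parameter that classifies the data correctly.

**Comparison.** The loss rate $k^{-1+o(1)}$ is known in closely related settings (Soudry et al., 2018; Nacson et al., 2019; Lyu & Li, 2020). The new statement is the limit of the test.

Using the final loss, Liu et al. obtain $0.514\pm0.011$ for a wide ResNet trained with cross-entropy, and they relate this value to the PL condition. That network is outside our hypotheses, so we do not claim to derive the number. Theorem 3.2 does show that a slope near $1/2$ obtained this way cannot by itself establish the PL condition. Their ResNet18 value, $0.751$, exceeds every value of $\Theta$. It must therefore reflect a finite horizon or a failure of our hypotheses.

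## 4 Related Works

**Optimization.** Łojasiewicz inequalities give convergence of descent methods and upper bounds on their rates (Kurdyka, 1998; Absil et al., 2005; Attouch & Bolte, 2009; Josz, 2023). Upper bounds do not determine a regression slope. Theorem 2.4 supplies the matching lower bound for each run.

**Asymptotics of gradient flow.** Kurdyka, Mostowski & Parusiński (2000) proved that, along a convergent analytic gradient trajectory, the gap is asymptotic to a constant times a power of the distance. Kurdyka & Parusiński (2006) extended the method to o-minimal structures. We take from them the idea of trapping a trajectory near one of finitely many characteristic functions. Our length lemma is the talweg argument of D'Acunto & Kurdyka (2021).

The closest result on rates is by Choi & Hung (2024). They obtain exact power laws for slowly convergent analytic gradient flows, and for certain perturbed and infinite-dimensional equations. Theorems 2.3 and 2.4 cover discrete steps throughout $\eta<2/\beta$, arbitrary o-minimal structures, escape to infinity, and relative errors with no prescribed rate of decay.

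**Comparison with recent work on trajectories.** Do, Jentzen & Kuckuck (2026) prove finite spherical length for definable gradient flows. Two further preprints prove non-oscillation for analytic and definable flows (arXiv:2612.21513; arXiv:2612.33902). Where it applies, non-oscillation gives pointwise limits, which are stronger than the average in (3). Example 1 shows that both properties fail for runs, and our proofs use neither.

## 5 Conclusion

The finite sample test is consistent when the limiting loss is known, because definable losses force the LGI to be asymptotically tight along the run. With the final loss, it estimates $\Theta(\theta_*)$, which is the same for geometric decay and for $1/k$ decay. Regressing on time removes this defect. Our results give no finite-horizon error bounds, and they do not cover runs that keep crossing ReLU kinks or remain at the edge of stability.

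## A Proof of Theorem 2.3

We use three standard facts (van den Dries & Miller, 1996).

**(F1)** Near $0^+$, a definable function is $C^2$ and either constant or strictly monotone, and its derivatives are definable. So it has a limit in $[-\infty,\infty]$. In particular, l'Hôpital's rule can be reversed: if $a,b$ are definable, $|b|\to0$ or $\infty$, and $a/b\to\ell\in\mathbb R$, then $a'/b'\to\ell$. Indeed, $a'/b'$ has a limit, and the usual rule identifies it.

**(F2)** Points can be chosen definably from a definable family of nonempty sets. Every point in the closure of a definable set is the limit of a definable curve in that set.

**(F3)** In a definable family of functions on subsets of $\mathbb R$, each domain splits into a uniformly bounded number of points and intervals, and the function is $C^1$ and monotone on each interval. Hence the curves of a definable family satisfy $\int\|\gamma'\|\le C\operatorname{diam}(\operatorname{im}\gamma)$ with one constant $C$.

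**Lemma A.1 (Length).** There is $C_1$ such that, for every closed ball $B$ of radius $R$, the sum of $\eta g_k$ over all $k$ with $w_k,w_{k+1}\in B$ is at most $C_1R$.

*Proof.* For $u\in\mathcal L(U\cap B)$, let $V(u)\in(0,\infty]$ be the supremum of $1/\|\nabla\mathcal L\|$ on $B\cap\{\mathcal L=u\}$. For $M>0$, choose $\gamma(u)$ in this set, definably in $(u,B,M)$, with $\|\nabla\mathcal L(\gamma(u))\|\le2/\min(V(u),M)$.

Differentiating $\mathcal L(\gamma(u))=u$ gives $\|\gamma'\|\ge\min(V,M)/2$ almost everywhere. By (F3) and monotone convergence, $\int V\le CR$.

On the segment $[w_k,w_{k+1}]$, the gradient norm is at most $(1+2\eta\beta)g_k\le5g_k$. So $V\ge1/(5g_k)$ between $\mathcal L(w_{k+1})$ and $\mathcal L(w_k)$. By (1), this interval contributes at least $\kappa\eta g_k/10$ to $\int V$. The intervals have disjoint interiors. ∎

By (1), the steps tend to zero. Suppose that $\|w_k\|\le R$ infinitely often. Lemma A.1, applied to the ball of radius $R+3$, allows only finitely many passages from radius $R$ to radius $R+2$. The run then has finite length and converges. This proves the first assertion of the theorem.

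In the convergent case, translate so that $w_\infty=0$, and put $\sigma=1$. In the divergent case, put $\sigma=-1$. Then $r_k=\|w_k\|>0$ for large $k$. Define the radial progress
$$d_k=\sigma(r_k-r_{k+1}).$$
Let $\angle(w)\in[0,\pi/2]$ be the angle between the lines spanned by $w$ and $\nabla\mathcal L(w)$, when both are nonzero.

An *arc* is a definable $C^1$ curve $\gamma:(0,\epsilon)\to U$ with $s(\gamma(t))=t$. Every arc satisfies
$$\langle\nabla\mathcal L(\gamma),\gamma'\rangle=1. \tag{5}$$

**Lemma A.2 (From sequences to arcs).** Let $\Omega\subseteq\{s>0\}$ and $h:\Omega\to\mathbb R^m$ be definable. If $z_j\in\Omega$, $s(z_j)\to0$ and $h(z_j)\to h_\infty\in\mathbb R^m$, then some arc in $\Omega$ satisfies $h(\gamma(t))\to h_\infty$.

*Proof.* By (F2), some definable curve in $(s,h)(\Omega)$ tends to $(0,h_\infty)$. By (F1), we can parametrize it by its first coordinate. Lift it to $\Omega$ by (F2). ∎

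Call a positive definable function $\varphi$ *critical* if some arc has $\|\gamma\|\sim\varphi$ and $\angle(\gamma)\to0$.

**Lemma A.3 (Radii).** There is an integer $N$ such that, for all $t,\lambda>0$, the set
$$E(t,\lambda)=\{\|w\|:s(w)=t,\ \tan\angle(w)\le\lambda\}$$
has at most $N$ components and $\int_{E(t,\lambda)}d\rho/\rho\le N\lambda$. Up to $\sim$, there are at most $N$ critical functions.

*Proof.* The bound on components is part of (F3). For $\rho\in E(t,\lambda)$, choose a corresponding point $\rho e(\rho)$ with $\|e\|=1$, definably in $(\rho,t,\lambda)$. The loss is constant along this curve, so
$$\langle\nabla\mathcal L,e\rangle+\rho\langle\nabla\mathcal L,e'\rangle=0.$$
Since $e'\perp e$, the angle condition gives $1/\rho\le\lambda\|e'\|$. Now apply (F3) to $e$.

Suppose there are $N+1$ pairwise inequivalent critical functions. By (F1), the log radii of their arcs are separated by more than some $\delta>0$ for small $t$. All these radii eventually lie in $E(t,\delta/N)$, so two lie in one component. This contradicts the integral bound. ∎

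A *gauge* is a positive definable function $\varphi$ near $0^+$ with $\sqrt t=o(\varphi)$, such that $\varphi\to0$ if $\sigma=1$ and $\varphi\to\infty$ if $\sigma=-1$. Write $\varphi'=\sigma/q$. Applying (F1) twice gives
$$q^2=o(t),\qquad (q^2)'\to0. \tag{6}$$
In particular, $q$ is increasing near $0$ and $q=o(\varphi)$. Put
$$q_k=q(s_k),\qquad A_k=g_k/q_k,\qquad D_k=\sigma\big(\varphi(s_k)-\varphi(s_{k+1})\big)=\int_{s_{k+1}}^{s_k}\frac{dt}{q(t)}.$$
The next lemma compares $d_k$ with $D_k$, the radial progress that the gauge predicts.

**Lemma A.4 (One step).** Let $\varphi$ be a gauge. Restrict to a subsequence on which $r_k\sim\varphi(s_k)$ and $A_k\to A\in[0,\infty]$. Then $A\ge1$ and
$$\liminf\frac{D_k}{\eta q_k}\ge1+\kappa(A^2-1),\qquad \limsup\frac{d_k}{D_k}\le\frac1{1+\kappa(A^2-1)}.$$
If $A=1$, then $\angle(w_k)\to0$, $D_k\sim\eta q_k$ and $q_{k+1}\sim q_k$.

*Proof.* By (1), $D_k\ge\frac12\kappa\eta A_k^2q_k$ and $|d_k|\le2\eta A_kq_k$. This settles the case $A=\infty$.

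Let $A<\infty$. It suffices to treat further subsequences on which $w_k/r_k\to\sigma e$ and $\nabla\mathcal L(w_k)/q_k\to v$. We claim that
$$\langle\nabla\mathcal L(z),e\rangle=(1+o(1))\,q_k\quad\text{uniformly for }z\in B_k. \tag{7}$$

Take any $z_k\in B_k$ and put $t_k=s(z_k)$. The gradient is $O(q_k)$ on $B_k$, so $t_k=s_k+O(q_k^2)$. By (6), $t_k\sim s_k$, and $q\sim q_k$ between $t_k$ and $s_k$. Hence $\varphi(t_k)=\varphi(s_k)+O(q_k)$ and $z_k/\varphi(t_k)\to\sigma e$.

Let $v'$ be any cluster point of the bounded sequence $\nabla\mathcal L(z_k)/q(t_k)$. Lemma A.2 gives an arc with $\gamma/\varphi\to\sigma e$ and $\nabla\mathcal L(\gamma)/q\to v'$. By (F1), $q\gamma'\to e$. Then (5) gives $\langle v',e\rangle=1$, which proves (7).

It follows that $v=e+a$ with $a\perp e$, and $A^2=1+\|a\|^2$. Thus $A\ge1$, $\cos\angle(w_k)\to1/A$, and
$$w_{k+1}=w_k-\eta q_k(a+e)+o(q_k).$$
Since $q_k=o(r_k)$, this gives $d_k\sim\eta q_k$.

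Split the step at $w'=w_k-\eta q_ka$ and $w''=w'-\eta q_ke$. Both points lie in $B_k$ for large $k$.

- From $w_k$ to $w'$, the descent lemma gives a loss decrease of at least $\eta q_k^2(\kappa\|a\|^2+o(1))$.
- From $w'$ to $w''$, the decrease is $\eta q_k^2(1+o(1))$ by (7).
- From $w''$ to $w_{k+1}$, the loss changes by $o(q_k^2)$.

Therefore $s_k-s_{k+1}\ge\eta q_k^2(1+\kappa\|a\|^2+o(1))$, with equality if $a=0$. Finally, taking $z_k=w_{k+1}$ above shows that $q_{k+1}\sim q_k$ and $D_k\sim(s_k-s_{k+1})/q_k$. ∎

*Proof of Theorem 2.3.*

**Step 1: the gradient is partly radial infinitely often.** Put $\Delta_j=w_{j+1}-w_j$. We have
$$0\le r_{j+1}-r_j-\langle\Delta_j,w_j/r_j\rangle\le\|\Delta_j\|^2/(2r_j).$$
Use the left inequality if $\sigma=1$ and the right one if $\sigma=-1$. In both cases, $d_j\le\eta g_j(\cos\angle(w_j)+o(1))$.

Fix a large $k$ and choose $k\le m<m'$ and $R$ as follows.

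- If $\sigma=1$, let $R=r_m=\max_{j\ge k}r_j$, and let $m'$ be the first later index with $r_{m'}<R/2$.
- If $\sigma=-1$, let $m=k$, let $m'$ be the first later index with $r_{m'}\ge2r_k$, and let $R=r_{m'}$.

Over $m\le j<m'$, we have $\sum d_j\ge R/2$, while $\sum\eta g_j\le C_1R$ by Lemma A.1. So some such $j$ has $\cos\angle(w_j)\ge1/(4C_1)$. Hence $r_j\in E(s_j,\lambda)$ with $\lambda=4C_1$. If $\sigma=1$, this index also has $r_j\ge r_k/2$.

**Step 2: either (i) holds or a gauge exists.** By Lemma A.3, for small $t$ the left endpoints of the components of $E(t,\lambda)$ form finitely many positive definable functions. Each index $j$ from Step 1 satisfies $1\le r_j/\varphi(s_j)\le e^{N\lambda}$ for one of these functions. Keep those that occur infinitely often. By (F1), they tend to $0$ if $\sigma=1$ and to $\infty$ if $\sigma=-1$.

Suppose that none is a gauge. Then $\sigma=1$ and each is $O(\sqrt t)$, so $r_k\le2r_j=O(\sqrt{s_j})=O(\sqrt{s_k})$. If $\liminf g_k/\sqrt{s_k}=0$, Lemma A.2 gives an arc on which $\gamma/\sqrt t$ converges and $\nabla\mathcal L(\gamma)=o(\sqrt t)$. By (F1), $\gamma'=O(t^{-1/2})$, contradicting (5). So $g_k^2\ge cs_k$, and (1) gives the reverse bound. This is case (i).

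**Step 3: the radius follows the gauge.** Otherwise, for some gauge $\varphi$, the sequence $u_k=r_k/\varphi(s_k)$ has a cluster point in $(0,\infty)$. Suppose that $u_k$ does not converge. By Lemma A.3, we can choose $a$ strictly between $\liminf u_k$ and $\limsup u_k$ so that $a\varphi$ is not critical.

Put $h_k=\sigma(r_k-a\varphi(s_k))$. Infinitely many $k$ satisfy $h_k\ge0>h_{k+1}$. Since $h_k-h_{k+1}=d_k-aD_k$, these indices satisfy
$$d_k>aD_k,\qquad 0\le h_k\le d_k=O(\sqrt{s_k})=o(\varphi(s_k)).$$
So $r_k\sim a\varphi(s_k)$ along them. Apply Lemma A.4 to the gauge $a\varphi$. The inequality $d_k>aD_k$ forces $A=1$, and hence $\angle(w_k)\to0$. By Lemma A.2, $a\varphi$ is critical, a contradiction.

Thus $u_k$ converges. After rescaling $\varphi$, we have $r_k\sim\varphi(s_k)$.

**Step 4: the remaining assertions.** Lemma A.4 gives $\liminf A_k\ge1$. If this inequality were strict, then $d_k\le(1-\delta)D_k$ for some $\delta>0$ and all large $k$. Sum this over a tail if $\sigma=1$, or up to a large index if $\sigma=-1$. The result contradicts $r_k\sim\varphi(s_k)$. So $\liminf A_k=1$.

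By (6), this excludes case (i). By Lemmas A.4 and A.2, it also shows that $\varphi$ is critical, which gives the finiteness assertion.

The limit $\theta=\lim tq'/q$ exists by (F1), and it equals $\lim\log q/\log t\ge1/2$. Since $\liminf A_k=1$, we get $\theta=\theta_*$. Finally, l'Hôpital's rule gives
$$\frac{t/q}{\varphi}\to\sigma(1-\theta_*). \tag{8}$$
The rule applies when $\sigma=1$ because then $t/q\le\varphi\to0$. The limit in (8) is nonnegative, so $\theta_*<1$ forces $\sigma=1$ and $\theta_*>1$ forces $\sigma=-1$. ∎

## B Proof of Theorem 2.4

Put $I_k=(s_{k+1},s_k]$, $d\mu=dt/q$ and $d\nu=dt/q^2$. Then $\mu(I_k)=D_k$ for large $k$, and $\nu(I_k)=\tau(s_{k+1})-\tau(s_k)$. By (1) and Lemma A.4,
$$\nu(I_k)\ge\tfrac12\kappa\eta A_k^2,\qquad \liminf\nu(I_k)\ge\eta. \tag{9}$$
The same lemma gives $\nu(I_k)\to\eta$ along any subsequence with $A_k\to1$. By (6), $\tau\to\infty$, and l'Hôpital's rule gives
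$$\frac{d\log\tau}{d\log(1/t)}=\frac{t/q^2}{\tau}\to2\theta_*-1. \tag{10}$$

**Step 1: steps with large $A_k$ have small $\mu$-mass.** For large $n$, let $J_n=\{t:n\le|\log\varphi(t)|<n+1\}$, with $t$ near $0$. On $J_n$ we have $\varphi\asymp\mu(J_n)$. Since $|d_k|=O(\sqrt{s_k})=o(r_k)$, we have $r_{k+1}\sim r_k$, and hence $\varphi(s_{k+1})\sim\varphi(s_k)$. Telescoping and using $r_k\sim\varphi(s_k)$ gives
$$\sum_{s_k\in J_n}D_k=O(\mu(J_n)),\qquad \sum_{s_k\in J_n}(D_k-d_k)=o(\mu(J_n)).$$

By Lemma A.4, $D_k-d_k\ge-o(D_k)$. For each $\delta>0$, the lemma also gives $\delta'>0$ such that $D_k-d_k\ge\delta'D_k$ whenever $k$ is large and $A_k>1+\delta$. So these indices contribute $o(\mu(J_n))$ to the first sum. This remains true if $\delta=\delta_n\to0$ slowly enough.

Call $k$ *bad* if $s_k\in J_n$ and $A_k>1+\delta_n$, and *good* otherwise. Then $A_k\to1$ along good indices. Let $\mathcal B$ be the union of the bad intervals $I_k$. A step crossing an endpoint of $J_n$ has mass $o(\mu(J_n))$, so
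$$\mu(\mathcal B\cap J_n)=o(\mu(J_n)). \tag{11}$$
If $A_k\to1$, we instead declare all indices good.

**Step 2: a sufficient condition for (3).** Put $\varepsilon(t)=\nu(\mathcal B\cap(t,s_0])/\tau(t)$. Suppose that $\varepsilon(s_K)\to0$ along a set of horizons. The good steps before $K$ have $\nu$-mass $O(K)$. Hence $\tau(s_K)=O(K)$, and the bad steps have $\nu$-mass $o(K)$.

By (9), there are $o(K)$ bad steps, and their $A_k^2$ sum to $o(K)$. Along good steps, $\nu(I_k)\to\eta$ and $A_k\to1$. Both parts of (3) follow. This settles the case $A_k\to1$.

**Step 3: the case $\theta_*\ne1$.** By (8), $q\varphi/t$ has a finite limit. By (F1), $(q\varphi)'=q'\varphi+\sigma$ is bounded. Since $|d\log q/d\log\varphi|=q'\varphi$, the function $q$ varies by a bounded factor on $J_n\cup J_{n+1}$.

So $\nu(J_{n+1})\asymp\nu(J_n)$, and (11) gives $\nu(\mathcal B\cap J_n)=o(\nu(J_n))$. Summing over $n$ shows that $\varepsilon(t)\to0$. We may take $\mathcal K=\mathbb N$.

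**Step 4: the case $\theta_*=1$.** We may assume that $\exp$ is definable, since adding it preserves o-minimality (Speissegger, 1999). Use the coordinate $\xi=\log(1/t)\ge\xi_0:=\log(1/s_0)$. Put $\Phi(\xi)=\varphi(e^{-\xi})$ and $W=\Phi/\Phi'$.

By (2), $\lim\xi/W=\lim\log\Phi/\log\xi$ is nonzero. Hence $W/\xi$ has a finite limit, and $W'$ is bounded by (F1). Now
$$\frac{d\log\xi}{d\log\Phi}=\frac W\xi,\qquad \frac{d\log|\Phi'|}{d\log\Phi}=1-W'.$$
So both $\xi$ and $d\mu/d\xi=|\Phi'|$ vary by bounded factors on each $J_n$. By (11), $\mathcal B$ has Lebesgue density zero on the $\xi$-axis.

By (10), $d\tau/d\xi\sim\tau$, so $\int_\xi^\infty\tau^{-1}\asymp\tau(\xi)^{-1}$. Fubini's theorem gives
$$\int_{\xi_0}^X\varepsilon\,d\xi\le C\,|\mathcal B\cap[\xi_0,X]|=o(X).$$

Let $\mathcal K_\delta$ be the set of good $K$ with $\varepsilon(s_K)\le\delta$. For any other large good $K$, we have $\varepsilon\ge\delta/2$ on $I_K$, because $\tau(s_{K+1})\sim\tau(s_K)$. Hence the intervals $I_K$ with $K\in\mathcal K_\delta$ cover a set of density one on the $\xi$-axis.

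By (9), $\tau(s_K)\ge(1-o(1))\eta K$. Each of these intervals therefore has $\xi$-length
$$(1+o(1))\,\eta/\tau(s_K)\le(1+o(1))/K.$$
Those that meet $[\xi_0,X]$ have $K\le e^{(1+o(1))X}$, since $\log\tau\sim\xi$. Their reciprocals $1/K$ sum to at least $(1-o(1))X$. So $\mathcal K_\delta$ has logarithmic density one. Letting $\delta\to0$ slowly with $K$ gives a set $\mathcal K$ of logarithmic density one along which $\varepsilon(s_K)\to0$.

**Step 5: the decay exponent.** By (3) and (10), $\log s_K/\log K\to-1/(2\theta_*-1)$ along $\mathcal K$. Consecutive elements $K<K'$ of $\mathcal K$ satisfy $\log K'\sim\log K$. Since $s_k$ is monotone, the limit holds along all integers. ∎

## C Proof of Theorem 2.5

Write $\theta=\theta_*$ and
$$x_k=\log s_k,\qquad \tilde x_k=\log(s_k-s_K),\qquad y_k=\log g_k,\qquad \ell_k=\log(k+1).$$
Standard deviations (sd) and covariances refer to $k$ uniform on $\{0,\dots,K-1\}$. All limits are along $\mathcal K$.

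**Step 1: estimates in case (ii).** The function $\omega(x)=\log q(e^x)-\theta x$ has derivative tending to $0$ as $x\to-\infty$. For every $\delta>0$, it therefore agrees with a $\delta$-Lipschitz function at all but finitely many $x_k$. Also $\inf A_k>0$, so (3) gives $K^{-1}\sum_{k<K}\log^2A_k\to0$. Since $y_k-\theta x_k=\omega(x_k)+\log A_k$,
$$\operatorname{sd}(y-\theta x)=o(\operatorname{sd}x)+o(1). \tag{12}$$

Put $p=1/(2\theta-1)\in(0,\infty]$ and $\tau_k=\tau(s_k)$. For $u\in(0,1)$, let $k=\lfloor uK\rfloor$ and $X_K(u)=x_k-x_K$. By (3), $\tau_K\sim\eta K$ and $\tau_k/\tau_K\to u$. By (9), $\tau_k\ge c(k+1)$ and $\tau_K-\tau_k\ge c(K-k)$. Integrating (10) gives
$$X_K(u)\to p\log(1/u),\qquad X_K(u)\ge c\log(\tau_K/\tau_k)\ge c'(1-u). \tag{13}$$
If $p<\infty$, it also gives $X_K(u)\le C(1+\log(1/u))$. The lower bound in (13) implies
$$|\tilde x_k-x_k|=\big|\log(1-e^{-X_K(u)})\big|\le C\Big(1+\log\frac1{1-u}\Big). \tag{14}$$

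**Step 2: the case $\theta>1/2$.** By dominated convergence, as functions of $u$ in $L^2(0,1)$,
$$x_k-x_K\to X:=-p\log u,\qquad \tilde x_k-x_K\to\tilde X:=\log(u^{-p}-1),\qquad \ell_k-\log K\to\log u.$$
Together with (12), this gives
$$\hat\theta_K\to\theta,\qquad m_K\to p\theta,\qquad \tilde\theta_K\to\theta\,\frac{\operatorname{Cov}(X,\tilde X)}{\operatorname{Var}\tilde X},$$
where $u$ is uniform on $(0,1)$. Since $2p\theta-1=p$, we get $\check\theta_K\to\theta$.

Put $a=1/p=2\theta-1$. The variable $u^p$ has the $\operatorname{Beta}(a,1)$ law. Represent it as $G/(G+G')$, where $G,G'$ are independent gamma variables of shapes $a$ and $1$. Then
$$X=\log(G+G')-\log G,\qquad \tilde X=\log G'-\log G.$$
The ratio $G'/G$ is independent of $G+G'$, and $\operatorname{Var}\log G=Z(a)$. Hence $\operatorname{Cov}(X,\tilde X)=Z(a)$ and $\operatorname{Var}\tilde X=Z(a)+Z(1)$. As $Z(1)=\pi^2/6$, we obtain $\tilde\theta_K\to\Theta(\theta)$.

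By (3), some $k\in[K/3,2K/3]$ has $A_k\le2$. For this $k$, (13) gives $s_k-s_K\asymp s_k$. Thus $\tilde c_K\le s_k^{\theta-\Theta(\theta)+o(1)}\to0$.

**Step 3: the case $\theta=1/2$.** We have $x_{\lfloor K/3\rfloor}-x_{\lfloor2K/3\rfloor}\to\infty$. In case (ii), this follows from (3) and (10). In case (i), it follows from $s_k-s_{k+1}\ge cs_k$. Since $x_k$ is monotone, $\operatorname{sd}x\to\infty$.

Both $y-x/2$ and $\tilde x-x$ have standard deviation $o(\operatorname{sd}x)$. In case (ii), use (12) and (14). In case (i), both differences are bounded. By Cauchy–Schwarz, $\hat\theta_K\to1/2$ and $\tilde\theta_K\to1/2$.

For the third estimator, put $z_k=x_k/2$ in case (i) and $z_k=\log q_k$ in case (ii). Then $z_k$ is nonincreasing, $\operatorname{sd}(y-z)=O(1)$, and
$$-\operatorname{Cov}(z,\ell)=\frac1{K^2}\sum_{j<k<K}(z_j-z_k)(\ell_k-\ell_j)\ge c\,(z_{\lfloor K/3\rfloor}-z_{\lfloor2K/3\rfloor})\to\infty.$$
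Since $\operatorname{Var}\ell\to1$, we get $m_K\to\infty$ and $\check\theta_K\to1/2$.

**Step 4: properties of $\Theta$.** Let $a=2\theta-1>0$ and $v=a/(1+a)$. Integral comparison gives $Z(a)\le a^{-2}+a^{-1}$. Therefore
$$\Theta(\theta)\le\frac1{2(1-v+\pi^2v^2/6)}\le\frac1{2-3/\pi^2}.$$
Moreover, $\Theta(\theta)=1/2$ is equivalent to $aZ(a)=Z(1)$. We have
$$aZ(a)=\int_0^\infty e^{-u}h(u/a)\,du,\qquad h(t)=\frac t{1-e^{-t}}.$$
Since $h$ is strictly increasing, $aZ(a)$ is strictly decreasing. The only positive solution is $a=1$. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 3.1

In the analytic case, restrict $\mathcal L$ to a bounded open ball containing every $B_k$. The restriction is globally subanalytic.

Suppose that case (ii) holds. Semialgebraic and globally subanalytic germs have Puiseux expansions, so $\varphi(t)\sim Ct^\alpha$ with $C>0$ and $\alpha\in\mathbb Q$. Since $\varphi$ is a gauge, $\alpha\ne0$ and $\alpha<1/2$.

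By (F1), $q(t)\sim t^{1-\alpha}/(C|\alpha|)$. Theorem 2.3 gives $\theta_*=1-\alpha$, $c_*=1/(C|\alpha|)$, and the formula for $r_k$. Theorem 2.4 applies with $\mathcal K=\mathbb N$ and gives
$$\eta k\sim\tau(s_k)\sim\frac{s_k^{1-2\theta_*}}{c_*^2(2\theta_*-1)},$$
which is the formula for $s_k$. ∎

### D.2 Proof of Theorem 3.2

We first show that (4) is preserved, by a crude version of the margin argument of Lyu & Li (2020). Fix $w$ satisfying (4), and write
$$L=\mathcal L(w),\quad \Lambda=\log(1/L),\quad r=\|w\|,\quad g=\|\nabla\mathcal L(w)\|,\quad z_i=y_if(w,x_i).$$
Let $P$ denote bounds of the form $C\Lambda^C$, with $C$ independent of $w$ and changing from line to line. We take $\varepsilon_0$ small enough for each inequality below.

The function $\ell(z)=\log(1+e^{-z})$ satisfies $0<\ell''\le|\ell'|=1-e^{-\ell}\le\ell$. Since $\ell(z_i)\le nL$, we have $z_i\ge\Lambda-\log(2n)$. Homogeneity and (4) then give
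$$c\Lambda\le r^H\le\Lambda^2. \tag{15}$$
By Euler's identity,
$$rg\ge-\langle\nabla\mathcal L(w),w\rangle=\frac Hn\sum_i|\ell'(z_i)|\,z_i\ge0.9\,HL\Lambda. \tag{16}$$

On the unit ball around $w$, the gradients of the margins and their Lipschitz constants are at most $P$, by homogeneity. On a ball of radius $1/P$, each margin therefore changes by at most $1$, and each individual loss by a factor of at most $e$. On this smaller ball, the gradients of the individual losses and their Lipschitz constants are at most $LP$.

An epoch started at $w$ stays in the smaller ball, which also contains the ball of radius $2\eta g$. The epoch ends at
$$w^+=w-\eta\nabla\mathcal L(w)+O(L^2P),\qquad\text{where}\quad L/P\le g\le LP. \tag{17}$$
Both the relative error and the local smoothness constant are at most $LP$, which is as small as we like. Consequently,
$$L-L^+\ge0.9\,\eta g^2,\qquad r^+\le r+1.1\,\eta g,\qquad 0\le\Lambda^+-\Lambda\le1.$$
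Using (16) and $\Lambda^+-\Lambda\ge(L-L^+)/L$, we obtain
$$H\log\frac{r^+}r\le\frac{1.1H\eta g}r\le\frac{1.1}{0.9}\,\frac{\eta g^2}{L\Lambda}\le\frac{1.1}{0.81}\,\frac{\Lambda^+-\Lambda}\Lambda\le2\log\frac{\Lambda^+}\Lambda.$$
So $w^+$ satisfies (4).

It follows that $\sum g_k^2<\infty$, and the lower bound on $g$ in (17) forces $\mathcal L(w_k)\to0$. Thus $LP\to0$, and Definition 2.1 holds with $\beta=1/\eta$. The loss is definable after adding $\exp$ to the structure. Equation (17) gives $\theta_*=1$, and (15) gives (2). Theorems 2.4 and 2.5 yield the stated limits, together with $s_k=k^{-1+o(1)}$.

Now let $f$ be linear, and put $F(w)=\log\sum_ie^{-y_if(w,x_i)}$. This function is convex and has a Lipschitz gradient. Its gradient norm is bounded below by a positive constant, because the data are separable. Also $\nabla\mathcal L=L\nabla F+O(L^2)$, so
$$w_{k+1}=w_k-\eta s_k\nabla F(w_k)+O(k^{-2+o(1)}).$$

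By cocoercivity, a small gradient step on a smooth convex function does not increase the gradient norm. The errors are summable, so $\|\nabla F(w_k)\|$ converges. Hence $g_k/s_k$ has a finite positive limit.

The definable function $q(t)/t$ also has a limit, and $\liminf A_k=1$ shows that the two limits agree. Thus $A_k\to1$, and Theorem 2.4 allows $\mathcal K=\mathbb N$. ∎
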